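\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\widehat{b}_x}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{Sharp Guarantees for Simple Classification using Binary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Needell, Saab and Woolf introduced a layered algorithm that classifies data from $m$ one-bit Gaussian measurements. They bounded its error for one layer, two equal cones in the plane, and a test point at the center of one cone. We analyze the same algorithm in every dimension, for any number of classes, and for classes of arbitrary shape and density. For $p$ training points in $\R^n$ whose classes are an angle $\pi\delta$ apart, of order $\min\{n,\log p\}/\delta$ layers are sufficient and, in the worst case, necessary. When the dimension is unrestricted we find the threshold with its exact constant. As the number of layers grows, the error probability on the supports of the classes becomes $(1-\delta)^{m+o(m)}$, and no classifier using the same bits has a better exponent.
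\end{abstract}

\section{Introduction}

Keeping only the sign of each linear measurement makes data cheap to acquire, store and transmit. Needell, Saab and Woolf \cite{NSW} showed that such data can be classified by a simple voting procedure, in which random groups of bits vote according to the labels of the training points that share them. Their experiments use hundreds of dimensions, ten classes and up to eighteen layers. Their theorem covers two dimensions, two classes and one layer, and they left a theory for high dimensions, many classes and multiple layers as a direction for future work. This paper gives such a theory, together with matching lower bounds.

{\bfseries Problem Formulation.} Let $A\in\R^{m\times n}$ have independent standard Gaussian entries and rows $a_1,\dots,a_m$. A signal $x$ is observed only through $\sign(Ax)$, so we take all signals to be unit vectors. We write
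\[
\dist(x,y)=\angle(x,y)/\pi\in[0,1].
\]
This is the probability that the hyperplane $a_i^\perp$ separates $x$ from $y$ \cite{GW}.

The training data of the $G\ge2$ classes are described by finite nonzero Borel measures $\mu_1,\dots,\mu_G$ on the unit sphere. For a cloud of $p$ labeled points, $\mu_g$ counts the points with label $g$. For the continuous model analyzed in \cite{NSW}, $\mu_g$ is angular measure on a cone. We put $\mu=\sum_g\mu_g$ and denote the supports of $\mu_g$ and $\mu$ by $S_g$ and $S$. We seek the probability, over $A$ and the random choices of the algorithm, that the label $\bx$ given to a test point $x$ is correct.

\subsection{Contribution}

Theorem 1 of \cite{NSW} concerns one layer and two uniformly filled planar cones, each of angle $A_1$, with a gap $A_{12}\le\pi-2A_1$ between them. For $x$ on the bisector of the first cone, it states that
\begin{equation}\label{eq:NSW}
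\PP[\bx\ne1]\le\PP[J'\ge 9J].
\end{equation}
Here $J$ counts the hyperplanes that separate $x$ from the whole second cone, and $J'$ counts those that cut the half of the first cone farther from the second. We improve this result in four ways, leaving the algorithm unchanged.

(i) We prove an exponential error bound for all $n$ and $G$ and for arbitrary training measures, once the number of layers exceeds an explicit threshold (Theorem \ref{thm:main}). The classes may overlap, and the test point need not belong to the training set.

(ii) We show that this threshold is optimal up to an absolute constant (Theorem \ref{thm:lower}). For point clouds of unrestricted dimension we find it asymptotically exactly (Theorem \ref{thm:phase}).

(iii) For every fixed family of separated classes, the algorithm attains the error exponent of the best possible classifier as the number of layers grows (Corollary \ref{cor:optimal}). A single matrix $A$ also works for all test points at once (Corollary \ref{cor:uniform}).

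(iv) For two classes that are mirror images, as the cones of \cite{NSW} are, every number of layers works in every dimension (Theorem \ref{thm:mirror}). In the setting of \eqref{eq:NSW} itself we find the exact error exponent, which is strictly larger than the one \eqref{eq:NSW} provides (Proposition \ref{prop:plane}).

\subsection{Organization}

Section \ref{sec:prior} reviews related work and credits the ideas we borrow. Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:theory} states and then proves the results, and Section \ref{sec:end} lists what remains open. Three computations are deferred to the appendix.

\subsection{Prior Work}\label{sec:prior}

The closest work is \cite{NSW} and its sequels. Molitor and Needell gave hierarchical \cite{MNh} and iterative \cite{MNi} variants of the algorithm, and analyzed the latter in simple two-class settings such as point masses and symmetric planar data. The chapter \cite{MNNSS} also treats a simple data model. We know of no earlier guarantee for the algorithm on general data, and no earlier determination of the number of layers it needs.

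Other classifiers built on random hashing are known to be consistent, including those of Efremenko, Kontorovich and Noivirt \cite{EKN} and of Wang and Scott \cite{WS}. These are results about large training samples, and they use different voting rules. Papageorgiou et al.\ \cite{PNGJP} give sharp counts of the random hyperplanes needed to distinguish Gaussian class centers, and bound the error of several decoders under Gaussian noise. In our setting the data are arbitrary, and all votes reuse the same $m$ bits, which makes them dependent.

Random hyperplane tessellations are well studied. That of order $n/\delta$ hyperplanes confine the cell of a given point to radius $\delta$ goes back to Long \cite{Long95,Long03}. Baccelli and O'Reilly \cite{BO} obtain the corresponding scaling for Poisson hyperplanes, and our Lemma \ref{lem:cell} uses a face-counting argument similar to theirs. Describing a point by the few hyperplanes through it is the idea of sample compression \cite{LW}. Uniform bounds on cell diameters appear in \cite{JLBB,BL}. The use of about $\log p$ hash bits to exclude $p$ distant points is basic to locality-sensitive hashing \cite{IM}.

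We also use Hoeffding's inequalities \cite{Hoeffding}, \v{S}id\'ak's inequality \cite{Sidak}, Cram\'er's theorem \cite{DZ}, the device of taking unions of independent random subsets from Bollob\'as and Thomason \cite{BT}, and a reflection argument in the spirit of two-point symmetrization \cite{BaT}.

\section{The Classification Algorithm}\label{sec:alg}

The algorithm of \cite{NSW} has $L$ layers, where $1\le L<m$. Layer $\ell$ draws $m$ distinct $\ell$-element sets $\Lambda_{\ell,1},\dots,\Lambda_{\ell,m}\subset[m]$ uniformly at random, independently of $A$ and of the other layers. The hyperplanes indexed by $\Lambda_{\ell,i}$ divide $\R^n$ into open cells. Let $C_{\ell,i}$ be the cell containing $x$. Almost surely the hyperplanes miss $x$ and have $\mu$-measure zero, so $\mu_g(C_{\ell,i})$ is the amount of class $g$ that shares the sign pattern of $x$ on $\Lambda_{\ell,i}$.

For a cell $C$ with $\mu(C)>0$, let $f_g=\mu_g(C)/\mu(C)$. The \emph{membership index} of class $g$ is
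\[
r_g(C)=f_g\sum_{j=1}^G|f_g-f_j|\in[0,G-1].
\]
If $\mu(C)=0$, then $r_g(C)=0$. The output $\bx$ is a class maximizing $\sum_{\ell=1}^L\sum_{i=1}^m r_g(C_{\ell,i})$. Our results hold however ties are broken.

We take class 1 to be the correct class, and work with the margins
\[
Z_g(C)=\frac{r_1(C)-r_g(C)}{G-1}\in[-1,1],\qquad g=2,\dots,G.
\]
If $f_1+f_2=1$, direct substitution gives
\begin{equation}\label{eq:psi}
Z_2(C)=\psi(f_1-f_2),\qquad \psi(s)=\frac{s|s|+(G-2)s}{G-1}.
\end{equation}
The function $\psi$ is odd and increasing. For $\gamma\in(0,1]$, put
\[
\kappa=\gamma^2\ \text{ if } G=2,\qquad \kappa=\gamma\ \text{ if } G\ge3 .
\]
We show in Appendix \ref{app:margin} that
\begin{equation}\label{eq:margin}
f_1\ge\tfrac{1+\gamma}{2}\quad\Longrightarrow\quad Z_g(C)\ge\kappa/4\ \text{ for all } g\ne1 .
\end{equation}

\section{Theoretical Analysis for the General Case}\label{sec:theory}

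\subsection{Main Results}

Suppose that $S$ lies in a union of $N$ linear subspaces of dimension at most $k$, and set
\[
d=k+\log N .
\]
This is no restriction, since one can always take $d=n$. For $p$ training points one can also take $d=1+\log p$, and for $s$-sparse data $d\le s+s\log(en/s)$.

Let $\delta\in(0,1)$, $\gamma\in(0,1]$ and $0\le\rho<\delta$. We call $x$ a \emph{$(\delta,\gamma,\rho)$-point of class 1} if some point of $S$ is within distance $\rho$ of $x$, and
\begin{equation}\label{eq:hyp}
\mu_1(E)\ge\tfrac{1+\gamma}{2}\,\mu(E)\quad\text{for every Borel set } E\subset\{y:\dist(x,y)<\delta\}.
\end{equation}
Nothing is assumed about the labels outside this cap. If $x\in S_1$ and all other classes are at distance at least $\delta$ from $x$, then one can take $\rho=0$ and $\gamma=\kappa=1$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $x$ be a $(\delta,\gamma,\rho)$-point of class 1, let $\eps\in(0,1)$, and let $L_0$ be an integer with
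\begin{equation}\label{eq:L0}
L_0\ge C_\eps\,\frac{d}{\kappa\delta},\qquad\text{where } C_\eps=\frac{C_0\log(2/\eps)}{\eps^2}.
\end{equation}
Then, whenever $L_0\le L<m$,
\begin{equation}\label{eq:main}
\PP[\bx=1]\ge1-(1-\delta)^{(1-\eps)m}-2e^{-\kappa L_0m/20}-(22\rho L_0)^{m/(8L_0)} .
\end{equation}
\end{theorem}

The last term vanishes when $x\in S$. The bound does not involve the sizes of the classes, and it does not deteriorate as $G$ or $L$ grows. Taking $\eps=1/2$, we see that the error is exponentially small in $m$ provided that
\begin{equation}\label{eq:conditions}
L\gtrsim \frac{d}{\kappa\delta}\qquad\text{and}\qquad \rho\lesssim\frac{\kappa\delta}{d}.
\end{equation}
Neither condition can be relaxed by more than an absolute factor. This is so whether $d$ is computed from the dimension or from the number of points in $S$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $G\ge2$, $k\ge1$, $\gamma\in(0,1]$ and $0\le\rho<\delta\le1/4$. There are training data in $\R^{k+1}$, with $|S|\le7e^k$ and classes of equal total mass, and a $(\delta,\gamma,\rho)$-point $x$ of class 1, such that $\PP[\bx=1]\to0$ as $m\to\infty$ for every fixed $L$ satisfying
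\[
\min\{L,1/\rho\}\le\frac{c_0k}{\kappa\delta}.
\]
\end{theorem}

For large point clouds we can replace \eqref{eq:conditions} by an exact boundary. Let $\xi$ be a standard normal variable with distribution function $\Phi$, and define
\[
\Gamma(\delta)=-\EE\log\Phi\big(|\xi|\cot\pi\delta\big)\in(0,\infty),\qquad \ell_p=\frac{\log p}{\Gamma(\delta)} .
\]

\begin{theorem}\label{thm:phase}
Fix $\delta\in(0,1)$, $\alpha>0$ and $\beta\ge0$. Put $L=\lceil\alpha\ell_p\rceil$, $\rho=\beta/\ell_p$ and $F=\int_1^\alpha e^{-\beta s}\,ds$. There are $c>0$ and $p_0$, depending only on $\delta,\alpha,\beta$, such that the following hold for all $p\ge p_0$ and $m>L$.
\begin{enumerate}
\item[(i)] If $F>1$, then $\PP[\bx=1]\ge1-2e^{-c\lfloor m/L\rfloor}$ for all $n$ and $G$, every cloud of $p$ training points, and every $(\delta,1,\rho)$-point $x$ of class 1.
\item[(ii)] If $F<1$, then $\PP[\bx=1]\le2e^{-c\lfloor m/L\rfloor}$ for some two-class cloud of $p$ training points and some $(\delta,1,\rho)$-point $x$ of class 1.
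\end{enumerate}
\end{theorem}

For $\rho=0$ the critical number of layers is therefore $(2+o(1))\log p/\Gamma(\delta)$. At $\delta=1/2$ this is $(2+o(1))\log_2p$. If $\beta e^\beta\ge1$, then no value of $\alpha$ suffices in the worst case.

Theorem \ref{thm:main} has two consequences for separated classes. In both, we assume that
\[
\delta=\min_{g\ne g'}\dist(S_g,S_{g'})\in(0,1).
\]

\begin{cor}\label{cor:optimal}
Fix the training measures, and let $L=L(m)<m$ tend to infinity with $m$, however slowly. Then
\[
\max_g\sup_{x\in S_g}\PP[\bx\ne g]\le(1-\delta)^{m+o(m)}.
\]
Conversely, draw a test point $x$ and its label $b$ with $\PP[x\in E,\,b=g]=\mu_g(E)/\mu(S)$. Every classifier that sees $x$ only through $\sign(Ax)$ errs with probability at least $(1-\delta)^{m+o(m)}$, even if it knows $A$ and $\mu_1,\dots,\mu_G$.
\end{cor}

\begin{cor}\label{cor:uniform}
Suppose that $\delta\le1/2$, $\eps\in(0,1)$ and $m>L\ge6C_\eps\big(k\log(e/\delta)+\log N\big)/\delta$. With probability at least $1-2(1-\delta)^{(1-\eps)m}$, the algorithm correctly labels every point of $S$ that lies on none of the $m$ hyperplanes.
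\end{cor}

Many layers are needed only in the worst case. The next theorem shows that the symmetry present in \cite{NSW} removes the need for them in any dimension.

\begin{theorem}\label{thm:mirror}
Let $G=2$ and normalize so that $\mu(S)=1$. Let $v$ be a unit vector. Suppose that $\mu_1$ is concentrated on $\{y:\langle v,y\rangle>0\}$ and that $\mu_2$ is its reflection in $v^\perp$. For every $x$ with $\langle v,x\rangle>0$, the number $D=\int\dist(x,y)\,d(\mu_2-\mu_1)(y)$ is positive, and for all $1\le L<m$,
\[
\PP[\bx=1]\ge1-2\exp\Big(-\frac{\lfloor m/L\rfloor D^4}{8L^2}\Big).
\]
\end{theorem}

Finally, we return to the two planar cones of \eqref{eq:NSW}. Let $x$ be any interior point of the first cone, at angle $\theta_1\in(0,A_1)$ from the edge that faces the second. Put $\delta=(A_{12}+\theta_1)/\pi$, $w(u)=\big(\frac{1-u}{1+u}\big)^2$, and
\[
M(t)=1-\delta+\delta e^{-t}+\frac{A_1}{\pi}\int_0^1\big(e^{-tw(u)}-1\big)du+\frac{A_1}{\pi}\int_{\theta_1/A_1}^1\big(e^{tw(u)}-1\big)du .
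\]

\begin{prop}\label{prop:plane}
Let $L=1$ and $\tau=\min_{t\ge0}M(t)$. Then $\tau<1$, the bound $\PP[\bx\ne1]\le\tau^m$ holds for all $m$, and $\PP[\bx\ne1]=\tau^{m+o(m)}$. When $\theta_1=A_1/2$, the right side of \eqref{eq:NSW} equals $\tau_0^{m+o(m)}$ for some $\tau_0>\max\{\tau,1-\delta\}$.
\end{prop}

Thus, on the data of \cite{NSW}, both the one-layer bound $\tau^m$ and the many-layer bound \eqref{eq:main} with small $\eps$ are exponentially smaller than \eqref{eq:NSW}.

\begin{remark}\label{rem:plurality}
The majority in \eqref{eq:hyp} cannot be replaced by a plurality. Let $\mu_1,\mu_2,\mu_3$ be $0.36$, $0.35$ and $0.29$ times the uniform measure. Every cell has $r_1=0.0288$, $r_2=0.0245$ and $r_3=0.0377$, so the algorithm always returns the least likely class.
\end{remark}

\subsection{Proof of Main Results}

We use two results of Hoeffding \cite[Section 5 and Theorem 4]{Hoeffding}.
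\begin{enumerate}
\item[(H1)] Let $\varphi$ be a bounded symmetric function of $h\le m$ rows, let $U$ be its average over all $h$-element sets of rows of $A$, and let $\nu=\lfloor m/h\rfloor$. Then $\EE e^{t\nu U}\le(\EE e^{t\varphi})^\nu$ for all real $t$.
\item[(H2)] The moment generating function of the sum of a sample drawn without replacement from a finite population is at most that of a sample of the same size drawn with replacement.
\end{enumerate}
Write $C_\ell$ for the cell of $x$ determined by the first $\ell$ rows, so that $C_1\supset C_2\supset\cdots$. Let $\phi$ be a measurable function of the cell with values in $[-1,1]$, and let $\bar\phi=\frac1L\sum_{\ell=1}^L\EE\phi(C_\ell)$. In Appendix \ref{app:conc} we deduce from (H1) and (H2) that
\begin{equation}\label{eq:conc}
\bar\phi>0\quad\Longrightarrow\quad\PP\Big[\sum_{\ell,i}\phi(C_{\ell,i})\le0\Big]\le2\exp\big(-\lfloor m/L\rfloor\,\bar\phi^{\,2}/8\big).
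\end{equation}

\subsubsection{Proof of Theorem \ref{thm:main}}

Inequality \eqref{eq:conc} loses a factor $L$ in the exponent, so it is too weak here. Instead, we first bound the probability that one cell contains distant training data. We then show that the number of such cells, over all layers together, is controlled by their frequency in a single layer.

\begin{lemma}\label{lem:cell}
The probability $q_\ell$ that $C_\ell$ contains a point of $S$ at distance at least $\delta$ from $x$ satisfies
\begin{equation}\label{eq:q}
q_\ell\le N\pi^k\,\PP[\Bin(\ell,\delta)\le k]\qquad\text{for all }\ell\ge1.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\ell>k$. By a union bound it suffices to treat one of the $N$ subspaces. Let $V$ be the span of this subspace and $x$, and write $\dim V=j+1\le k+1$. Since $-x\notin C_\ell$, we may assume $j\ge1$.

The projections of the rows onto $V$ are standard Gaussian vectors in $V$, and almost surely any $j+1$ of them span $V$. Hence the closure $\bar C$ of $C_\ell\cap V$ is a pointed polyhedral cone. Suppose that it contains a unit vector $y$ with $\dist(x,y)\ge\delta$.

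\emph{Case $\delta\le1/2$.} The nonzero vectors at distance less than $\delta$ from $x$ form a convex cone. Since $\bar C$ is generated by its extreme rays, one of these rays is at distance at least $\delta$ from $x$. Each extreme ray lies on the line cut out of $V$ by some $j$ of the hyperplanes.

For a fixed set of $j$ hyperplanes this line is uniformly distributed. After a random choice of orientation, its distance $u$ from $x$ has density
\[
\frac{\pi\sin^{j-1}(\pi u)}{\int_0^\pi\sin^{j-1}\theta\,d\theta}\le\frac j2\,\pi^ju^{j-1},
\]
because the denominator is at least $\int_0^\pi\sin^{j-1}\theta\,|\cos\theta|\,d\theta=2/j$. Given these $j$ hyperplanes, the ray lies in $\bar C$ with probability $(1-u)^{\ell-j}$. Counting both orientations, the expected number of extreme rays at distance at least $\delta$ is at most
\[
\pi^j\int_\delta^1j\binom{\ell}{j}u^{j-1}(1-u)^{\ell-j}\,du=\pi^j\,\PP[\Bin(\ell,\delta)\le j-1].
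\]
The equality holds because the integrand is the density of the $j$-th smallest of $\ell$ independent uniform variables on $[0,1]$.

\emph{Case $\delta>1/2$.} Let $z$ be the point of $\bar C$ nearest to $-x$ in the Euclidean norm. Then $\langle-x-z,y\rangle\le0$ and $\langle-x-z,z\rangle=0$. The first relation gives $0<\langle-x,y\rangle\le|z|$, and the second gives $|z|=\langle-x,z/|z|\rangle$. Thus $z\ne0$ and $\dist(x,z)\ge\delta$.

The point $z$ lies on $i\le j$ of the hyperplanes, and it is the orthogonal projection of $-x$ onto their intersection with $V$. For a fixed set of $i$ hyperplanes, this projection is independent of the other $\ell-i$ rows. The probability in question is therefore at most
\[
\sum_{i\le j}\binom{\ell}{i}(1-\delta)^{\ell-i}\le2^j\,\PP[\Bin(\ell,\delta)\le j].
\]
Since $j\le k$, both cases give \eqref{eq:q}.
\end{proof}

\begin{lemma}\label{lem:count}
Let ``bad'' be a measurable property of finite sets of rows that passes to subsets. Suppose that the probability $q_\ell$ that $\ell$ independent rows are bad satisfies \eqref{eq:q} for some $k,N\ge1$, and let $d=k+\log N$. Let $\eps\in(0,1)$ and $C_\eps d/\delta\le T\le m$. Then, for every $L<m$, the number $B$ of pairs $(\ell,i)$ for which the rows indexed by $\Lambda_{\ell,i}$ are bad satisfies
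\[
\PP[B\ge mT/10]\le(1-\delta)^{(1-\eps)m}+e^{-mT/20}.
\]
\end{lemma}

\begin{proof}
Put
\[
\lambda=-\log(1-\delta),\qquad\eta=\frac\eps5,\qquad h=\Big\lceil\frac{d\log(e\pi/\eta)}{\eta\delta}\Big\rceil .
\]
Since $\log(5e\pi/\eps)\le6\log(2/\eps)$, the choice $C_0=12000$ ensures that $T\ge40h/\eta$. In particular $h\le\eta m$. Also $e^{\eta\lambda h}\ge2$, because $\lambda\ge\delta$. A Chernoff estimate (Appendix \ref{app:chernoff}) turns \eqref{eq:q} into
\begin{equation}\label{eq:qh}
q_h\le q:=e^{-(1-2\eta)\lambda h}.
\end{equation}

Let $u_\ell=u_\ell(A)$ be the fraction of all $\ell$-element sets of rows that are bad. Apply (H1) to the indicator of being bad, with $e^t=1/q$, so that $\EE e^{t\varphi}\le2$. Markov's inequality gives
\begin{equation}\label{eq:uh}
\PP[u_h>1-\eta]\le(2q^{1-\eta})^{\lfloor m/h\rfloor}\le e^{-(1-4\eta)\lambda(m-h)}\le e^{-(1-5\eta)\lambda m}=(1-\delta)^{(1-\eps)m}.
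\end{equation}

Next we claim that $u_\ell\le u_h^{\lfloor\ell/h\rfloor}$ for every $A$ and every $h\le\ell\le m$. Draw $\lfloor\ell/h\rfloor$ independent uniform $h$-element subsets of $[m]$, and enlarge their union to size $\ell$ by adding uniformly random elements. By symmetry, the result is a uniform $\ell$-element subset. If it is bad, then so is each of the sets we drew. This proves the claim.

Now fix $A$ with $u_h\le1-\eta$. By the claim,
\[
\sum_{\ell=1}^Lu_\ell\le\sum_{\ell\ge0}(1-\eta)^{\lfloor\ell/h\rfloor}=\frac h\eta\le\frac T{40}.
\]
By (H2) and the independence of the layers,
\begin{equation}\label{eq:mgf}
\EE[e^B\mid A]\le\prod_{\ell=1}^L\big(1+(e-1)u_\ell\big)^m\le\exp\Big(2m\sum_{\ell=1}^Lu_\ell\Big)\le e^{mT/20}.
\end{equation}
Hence $\PP[B\ge mT/10\mid A]\le e^{-mT/20}$. Together with \eqref{eq:uh}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
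Call a set of rows bad if the cell of $x$ that it determines contains a point of $S$ at distance at least $\delta$ from $x$. Lemmas \ref{lem:cell} and \ref{lem:count}, with $T=\kappa L_0$, give
\begin{equation}\label{eq:B}
\PP[B\ge\kappa mL_0/10]\le(1-\delta)^{(1-\eps)m}+e^{-\kappa L_0m/20}.
\end{equation}

Choose $y\in S$ with $\dist(x,y)\le\rho$. Let $B'$ count the pairs $(\ell,i)$ with $\ell\le L_0$ and $y\notin C_{\ell,i}$. The number $J$ of hyperplanes that separate $x$ from $y$ is binomial with mean at most $\rho m$. The Chernoff bound $\PP[J\ge t]\le(e\rho m/t)^t$ shows that $J\le m/(8L_0)$, except with probability at most $(22\rho L_0)^{m/(8L_0)}$.

When $J\le m/(8L_0)$ and $\ell\le L_0$, the fraction of $\ell$-element sets containing one of these hyperplanes is at most $\ell J/m\le1/8$. As in \eqref{eq:mgf}, we then have $\EE[e^{B'}\mid A]\le e^{mL_0/4}$. Therefore
\begin{equation}\label{eq:Bprime}
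\PP[B'\ge mL_0/2]\le(22\rho L_0)^{m/(8L_0)}+e^{-mL_0/4}.
\end{equation}

Suppose that neither of the events in \eqref{eq:B} and \eqref{eq:Bprime} occurs. A cell that is not bad has all its mass in the cap in \eqref{eq:hyp}. Its margins are zero if it has no mass, and at least $\kappa/4$ otherwise, by \eqref{eq:margin}. A cell containing $y$ has positive mass, because it is open and $y\in S$. Bad cells have margins at least $-1$. Hence, for all $g\ne1$ simultaneously,
\[
\sum_{\ell,i}Z_g(C_{\ell,i})\ge\frac\kappa4(mL_0-B-B')-B\ge\frac\kappa4(mL_0-B')-\frac54B>0 .
\]
Thus $\bx=1$. Adding \eqref{eq:B} and \eqref{eq:Bprime} gives \eqref{eq:main}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Write $\R^{k+1}=\R x\oplus\R^k$ and $a_i=(\xi_i,a_i')$ accordingly. Let $\omega(t)=-\log\PP[|\xi|<t]$. The integral $I=\int_0^\infty\omega(t)\,dt$ is finite, since $\omega$ has a logarithmic singularity at zero and Gaussian decay at infinity. Put
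\[
c_1=\frac1{400I},\qquad \ell_1=\max\{1,\lfloor c_1k/\delta\rfloor\}\ge\frac{c_1k}{2\delta}.
\]

\emph{Step 1.} We construct a set $K$ of at most $5e^k+2$ unit vectors, all at distance at least $\delta$ from $x$, such that
\begin{equation}\label{eq:K}
\PP[C_{\ell_1}\cap K\ne\emptyset]\ge3/4 .
\end{equation}
If $\ell_1=1$, one point at distance $\delta$ suffices. So assume $\ell_1\le c_1k/\delta$.

Let $z\sim\mathcal N(0,\sigma^2I_k)$ with $\sigma=50\delta/\sqrt k$. The point $x+z$ lies in $C_{\ell_1}$ if $|\langle a_i',z\rangle|<|\xi_i|$ for all $i\le\ell_1$. \v{S}id\'ak's inequality \cite{Sidak} states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Therefore
\[
\PP[x+z\in C_{\ell_1}\mid A]\ge\exp\Big(-\sum_{i\le\ell_1}\omega\Big(\frac{|\xi_i|}{\sigma|a_i'|}\Big)\Big).
\]
The density of $|\xi_i|$ is at most one, so each summand has expectation at most $I\sigma\EE|a_i'|\le50I\delta$. The sum thus has expectation at most $k/8$, and it is at most $k$ with probability at least $7/8$.

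The standard bound $\PP[\chi_k^2\le t^2k]\le(t\sqrt e)^k$, with $t=0.08$, gives $\PP[|z|<4\delta]\le e^{-2k}$. Moreover, $|z|\ge4\delta$ implies $\dist(x,x+z)\ge\delta$, because $\tan\pi\delta\le4\delta$ for $\delta\le1/4$. So, with probability at least $7/8$ over $A$, the point $x+z$ is both in $C_{\ell_1}$ and at distance at least $\delta$ from $x$ with conditional probability at least $e^{-k}-e^{-2k}\ge e^{-k}/2$.

Draw $\lceil5e^k\rceil$ independent copies of $x+z$, discard those at distance less than $\delta$ from $x$, and normalize the rest. The resulting random set misses $C_{\ell_1}$ with probability at most $1/8+e^{-5/2}<1/4$. By Fubini's theorem, some realization $K$ satisfies \eqref{eq:K}.

\emph{Step 2.} Choose $y$ at distance $\rho$ from $x$. Place at $y$ a mass $(1+\gamma)/2$ of class 1 and a mass $(1-\gamma)/2$ of class 2. Place a mass $19$ of class 2 at each point of $K$. Equalize the total masses of all $G$ classes by adding mass at $-x$, which never lies in a cell of $x$. Then $|S|\le7e^k$, and $x$ is a $(\delta,\gamma,\rho)$-point of class 1.

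If a cell of $x$ meets $K$, then $f_1-f_2\le-0.9$, and so $Z_2\le-0.81$ by \eqref{eq:psi}. Otherwise $Z_2=\psi(\gamma)\le\kappa$ if the cell contains $y$, and $Z_2=0$ if it does not. Consequently
\[
\EE Z_2(C_\ell)\le-0.81\cdot\tfrac34+\tfrac14<-\tfrac13\quad\text{for }\ell\le\ell_1,\qquad
\EE Z_2(C_\ell)\le\kappa(1-\rho)^\ell\quad\text{for all }\ell .
\]
The sum $\sum_{\ell\le L}\EE Z_2(C_\ell)$ is therefore negative if $L\le\ell_1$. If $L>\ell_1$, it is at most $-\ell_1/3+\kappa\min\{L,1/\rho\}$, which is negative under the hypothesis with $c_0=c_1/7$. Applying \eqref{eq:conc} to $\phi=-Z_2$ completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:phase}}

\begin{proof}
Let $\xi_i=\langle a_i,x\rangle$ and $\Pi_\ell=\prod_{i\le\ell}\Phi(|\xi_i|\cot\pi\delta)$. Consider a point $x\cos\theta+e\sin\theta$, where $e\perp x$ is a unit vector and $0<\theta<\pi$. Given the $\xi_i$, it lies in $C_\ell$ with probability $\prod_{i\le\ell}\Phi(|\xi_i|\cot\theta)$. This equals $\Pi_\ell$ for $\theta=\pi\delta$ and is at most $\Pi_\ell$ for larger $\theta$. The point $-x$ never lies in $C_\ell$.

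Fix a small $\eta>0$, and put $\ell^+=\lceil(1+\eta)\ell_p\rceil$ and $\ell^-=\lfloor(1-\eta)\ell_p\rfloor$. By the law of large numbers, $\ell^{-1}\log\Pi_\ell\to-\Gamma(\delta)$. Hence, in probability as $p\to\infty$,
\begin{equation}\label{eq:lln}
p\,\Pi_{\ell^+}\to0\qquad\text{and}\qquad p\,\Pi_{\ell^-}\to\infty .
\end{equation}

(i) Let $y$ be a training point within distance $\rho$ of $x$. It belongs to class 1, since $\gamma=1$. Define $\phi(C)=-1$ if $C$ contains a training point of another class, and $\phi(C)=\one[y\in C]$ otherwise. Then $Z_g\ge\phi$ for every $g\ne1$. For $\ell\ge\ell^+$, a union bound conditional on the $\xi_i$ gives
\[
\EE\phi(C_\ell)\ge(1-\rho)^\ell-2\,\EE\min\{1,p\,\Pi_{\ell^+}\}=(1-\rho)^\ell-o(1),
\]
where we used \eqref{eq:lln}. The $o(1)$ term does not depend on $\ell$ or on the data. For $\ell<\ell^+$ we use $\phi\ge-1$. Passing from Riemann sums to an integral, we obtain
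\[
\frac1{\ell_p}\sum_{\ell\le L}\EE\phi(C_\ell)\ge-(1+\eta)+\int_{1+\eta}^\alpha e^{-\beta s}\,ds-o(1).
\]
Since $F>1$, the right side exceeds $(F-1)/2$ when $\eta$ is small and $p$ is large. Thus $\bar\phi$ is bounded below by a positive constant, and \eqref{eq:conc} gives the claim.

(ii) Let $x,e_1,\dots,e_{\lfloor p/2\rfloor}$ be orthonormal. Class 2 consists of the points $x\cos\pi\delta+e_j\sin\pi\delta$. Class 1 consists of one point $y$ at distance $\rho$ from $x$, and $\lceil p/2\rceil-1$ points at $-x$.

Given the $\xi_i$, the number of class 2 points in $C_{\ell^-}$ has distribution $\Bin(\lfloor p/2\rfloor,\Pi_{\ell^-})$. By \eqref{eq:lln}, this number tends to infinity in probability. The cells are nested and contain at most one point of class 1, so $\EE Z_2(C_\ell)\to-1$ uniformly over $\ell\le\ell^-$.

If $\alpha<1$, we choose $\eta<1-\alpha$, and this covers all layers. If $\alpha\ge1$, we use $Z_2(C)\le\one[y\in C]$ for the remaining layers and obtain
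\[
\frac1{\ell_p}\sum_{\ell\le L}\EE Z_2(C_\ell)\le-(1-\eta)+\int_{1-\eta}^\alpha e^{-\beta s}\,ds+o(1).
\]
This is less than $(F-1)/2<0$ when $\eta$ is small and $p$ is large. In both cases, \eqref{eq:conc} with $\phi=-Z_2$ gives the claim.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:optimal}}

\begin{proof}
Fix $\eps\in(0,1)$. Choose $L_0\ge-20\log(1-\delta)$ satisfying \eqref{eq:L0} with $d=n$ and $\kappa=1$. After relabeling the classes, each $x\in S_g$ is a $(\delta,1,0)$-point of class 1. Once $L(m)\ge L_0$, Theorem \ref{thm:main} bounds its error probability by $3(1-\delta)^{(1-\eps)m}$. Since $\eps$ is arbitrary, the upper bound follows.

For the converse, use compactness to choose $y\in S_g$ and $y'\in S_{g'}$ with $g\ne g'$ and $\dist(y,y')=\delta$. Let $U$ and $U'$ be the caps of radius $s$ around them, and let $\zeta(s)$ be the probability that $\langle a_1,\cdot\rangle$ has constant sign on $U\cup U'$. Then $\zeta(s)\uparrow1-\delta$ as $s\downarrow0$.

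With probability $\zeta(s)^m$, all points of $U\cup U'$ have the same $m$ bits. Any classifier therefore errs with probability at least
\[
\zeta(s)^m\,\min\{\mu_g(U),\mu_{g'}(U')\}/\mu(S).
\]
The minimum is positive and does not depend on $m$. Take $m$-th roots, let $m\to\infty$, and then let $s\to0$.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:uniform}}

\begin{proof}
Now call a set of rows bad if \emph{any} of its open cells contains two points of $S$ at distance at least $\delta$. Suppose that $\ell>4k$ rows are bad. The two points lie in the sum $V$ of two of the $N$ subspaces, and $2\le\dim V\le2k$. Using the convexity argument of Lemma \ref{lem:cell} once for each point, we find two extreme rays of the closed cell in $V$ at distance at least $\delta$ from each other.

Each of these rays is determined, up to sign, by $\dim V-1$ rows. Together they involve $i\le4k$ rows. A given set of $i$ rows is the union of at most $3^i$ ordered pairs of subsets, and there are four choices of signs. None of the other $\ell-i$ hyperplanes separates the two rays. Hence
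\[
q_\ell\le4N^2\sum_{i\le4k}3^i\binom\ell i(1-\delta)^{\ell-i}\le4N^2(3/\delta)^{4k}\,\PP[\Bin(\ell,\delta)\le4k].
\]
The final bound is trivial for $\ell\le4k$. Thus \eqref{eq:q} holds with $k'=4k$ and $N'=4N^2\delta^{-4k}$, and $k'+\log N'\le6(k\log(e/\delta)+\log N)$.

Apply Lemma \ref{lem:count} with $T=L$, and note that $e^{-mL/20}\le2^{-m}\le(1-\delta)^m$. With the stated probability, fewer than $mL/10$ of the selected sets are bad. Let $x\in S_g$ lie on none of the hyperplanes. For each set that is not bad, the cell of $x$ has positive mass and meets no other class. Its membership index is $G-1$ for class $g$ and zero for the others. These cells form more than nine tenths of all cells of $x$, so $\bx=g$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:mirror}}

\begin{proof}
Let $R$ be the reflection in $v^\perp$, and let $H=\{y:\langle v,y\rangle>0\}$. For $y\in H$ we have $\langle x,y\rangle>\langle x,Ry\rangle$, so $D>0$.

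Orient each row so that $\langle a_i,x\rangle>0$. Write $C_\ell=P\cap Q$, where $P$ is the intersection of those half-spaces $\{\langle a_i,\cdot\rangle>0\}$, $i\le\ell$, that exclude $Rx$, and $Q$ is the intersection of those that contain it. Replacing each row of the second kind by $Ra_i$ preserves its kind and preserves the joint law of the rows. Hence $C_\ell'=P\cap RQ$ has the same law as $C_\ell$.

A row of the first kind satisfies $\langle a_i,v\rangle>0$, so $\langle a_i,y\rangle\ge\langle a_i,Ry\rangle$ for $y\in H$. It follows that $RP\cap H\subset P$, and therefore
\begin{equation}\label{eq:reflect}
\mu_2(C_\ell')=\mu_1(RP\cap Q)\le\mu_1(C_\ell),\qquad \mu_2(C_\ell)=\mu_1(RP\cap RQ)\le\mu_1(C_\ell').
\end{equation}
Let $\Delta(C)=(\mu_1(C)-\mu_2(C))/\mu(C)$, with $\Delta(C)=0$ if $\mu(C)=0$. If both cells have positive mass, then
\[
\Delta(C_\ell)+\Delta(C_\ell')=2\,\frac{\mu_1(C_\ell)\mu_1(C_\ell')-\mu_2(C_\ell)\mu_2(C_\ell')}{\mu(C_\ell)\mu(C_\ell')}\ge0 .
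\]
If one cell has no mass, then by \eqref{eq:reflect} the other has no mass of class 2, and the sum is again nonnegative. Since $Z_2=\Delta|\Delta|$ is an odd increasing function of $\Delta$, we get $Z_2(C_\ell)+Z_2(C_\ell')\ge0$. Thus $\EE Z_2(C_\ell)\ge0$ for every $\ell$.

For $\ell=1$, let $Y=\mu_1(C_1)-\mu_2(C_1)$, so that $\EE Y=D$. Let $\mathcal E$ be the event that the row is of the first kind. Off $\mathcal E$, reflecting the row changes the signs of both $Y$ and $Z_2(C_1)$. On $\mathcal E$ we have $C_1'=C_1$, so $Y\ge0$ by \eqref{eq:reflect}, and $Z_2(C_1)\ge Y^2$ because $\mu(C_1)\le1$. Hence
\[
\EE Z_2(C_1)\ge\EE[Y^2\one_{\mathcal E}]\ge\big(\EE[Y\one_{\mathcal E}]\big)^2=D^2 .
\]
The theorem follows from \eqref{eq:conc} with $\phi=Z_2$ and $\bar\phi\ge D^2/L$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:plane}}

\begin{proof}
With one layer, each row is used once. The total margin is then a sum of $m$ independent copies of $Z=Z_2(C_1)$. We read off the law of $Z$ from the cases in \cite[Table 1]{NSW}.
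\begin{itemize}
\item With probability $\delta$, the hyperplane separates $x$ from the second cone, and $Z=1$.
\item If it cuts the second cone and leaves a fraction $u\in(0,1)$ of it on the side of $x$, then $Z=w(u)$.
\item If it cuts the first cone beyond $x$ and leaves a fraction $u\in(\theta_1/A_1,1)$ of it on the side of $x$, then $Z=-w(u)$.
\end{itemize}
In the last two cases $u$ has density $A_1/\pi$, and in all other cases $Z=0$. Thus $\EE e^{-tZ}=M(t)$. Moreover $\EE Z\ge\delta>0$ and $\PP[Z<0]>0$, so the minimum $\tau$ is attained and is less than one. Markov's inequality gives the bound $\tau^m$.

By Cram\'er's theorem \cite[Theorem 2.2.3]{DZ}, for a bounded variable $Z$ with these two properties, a sum of $m$ independent copies is negative with probability $(\min_{t\ge0}\EE e^{-tZ})^{m+o(m)}$. The same holds with ``nonpositive'' in place of ``negative''. This gives $\PP[\bx\ne1]=\tau^{m+o(m)}$.

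Now let $\theta_1=A_1/2$. The variable $J-J'/9$ is a sum of $m$ independent variables that equal $1$ with probability $\delta$, equal $-1/9$ with probability $A_1/(2\pi)\le\delta$, and vanish otherwise. By Cram\'er's theorem, the right side of \eqref{eq:NSW} is $\tau_0^{m+o(m)}$, where $\tau_0$ is the minimum over $t\ge0$ of
\[
M_0(t)=1-\delta+\delta e^{-t}+\frac{A_1}{2\pi}\big(e^{t/9}-1\big).
\]
This minimum is attained at some $t_0\in(0,\infty)$, and clearly $M_0(t_0)>1-\delta$. We have $w\le1/9$ on $[1/2,1]$, and the first integral in $M(t_0)$ is negative. Hence $\tau\le M(t_0)<M_0(t_0)=\tau_0$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:end}

The results describe what the layers of the algorithm in \cite{NSW} accomplish. In the worst case, about $d/\delta$ layers vote for the wrong class, and later layers must outvote them before the cells become empty. With enough layers, the algorithm classifies separated data with the best error exponent that the measurements permit.

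Several questions remain. Our constant $C_0$ is far too large to guide the choice of $L$ in practice, and we do not claim that the dependence of $C_\eps$ on $\eps$ is optimal. We do not know the exact constant in the layer threshold when it is governed by $n$ rather than by $\log p$. Finally, Remark \ref{rem:plurality} shows that a different membership index is needed when three or more classes overlap heavily.

\appendix

\section{Elementary Computations}

\subsection{Derivation of \eqref{eq:margin}}\label{app:margin}

Since $f_1$ is the largest fraction,
\[
r_1-r_g=(f_1-f_g)^2+\sum_{j\ne1,g}\big[f_1(f_1-f_j)-f_g|f_g-f_j|\big].
\]
The first term is at least $\gamma^2$. In each bracket, $f_1-f_j-f_g\ge2f_1-1\ge\gamma$ and $|f_g-f_j|\le f_1$. So the bracket is at least $f_1(f_g+\gamma)-f_gf_1\ge\gamma/2$. Therefore
\[
Z_g\ge\frac{\gamma^2+(G-2)\gamma/2}{G-1}.
\]
The right side equals $\gamma^2$ for $G=2$, and is at least $\gamma/4$ for $G\ge3$.

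\subsection{Derivation of \eqref{eq:conc}}\label{app:conc}

Let $W=(mL)^{-1}\sum_{\ell,i}\phi(C_{\ell,i})$ and $U=\EE[W\mid A]$. Given $L$ rows, let $\varphi$ be the mean of $\phi$ on the cell of a random subset of them, obtained by choosing a size $\ell\in[L]$ uniformly and then an $\ell$-element subset uniformly. Then $|\varphi|\le1$, $\EE\varphi=\bar\phi$, and $U$ is the average of $\varphi$ over all $L$-element sets of rows.

Every random variable $X\in[-1,1]$ satisfies $\EE e^{t(X-\EE X)}\le e^{t^2/2}$ \cite{Hoeffding}. Combining this with (H1) and with (H2), respectively, and applying Markov's inequality gives
\[
\PP[U\le\bar\phi/2]\le e^{-\lfloor m/L\rfloor\bar\phi^{2}/8},\qquad \PP[W\le U-\bar\phi/2\mid A]\le e^{-mL\bar\phi^{2}/8}.
\]
If neither event occurs, then $W>0$.

\subsection{Derivation of \eqref{eq:qh}}\label{app:chernoff}

For $0<s\le1$, Markov's inequality gives $\PP[\Bin(h,\delta)\le k]\le s^{-k}(1-\delta+s\delta)^h$. Take $s=\eta(1-\delta)$. Then $1-\delta+s\delta=(1-\delta)(1+\eta\delta)\le e^{-(1-\eta)\lambda}$, and so \eqref{eq:q} yields
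\[
\log q_h\le\log N+k\log(\pi/\eta)+k\lambda-(1-\eta)\lambda h .
\]
Since $\lambda/\delta\ge\max\{1,\lambda\}$, the first three terms sum to at most $(\lambda/\delta)\,d\log(e\pi/\eta)\le\eta\lambda h$.

\begin{thebibliography}{99}

\bibitem{BO} F.~Baccelli and E.~O'Reilly. The stochastic geometry of unconstrained one-bit data compression. arXiv:1810.06095, 2018.

\bibitem{BaT} A.~Baernstein II and B.~A. Taylor. Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. \emph{Duke Math. J.}, 43:245--268, 1976.

\bibitem{BL} D.~Bilyk and M.~T. Lacey. Random tessellations, restricted isometric embeddings, and one bit sensing. arXiv:1512.06697, 2015.

\bibitem{BT} B.~Bollob\'as and A.~Thomason. Threshold functions. \emph{Combinatorica}, 7:35--38, 1987.

\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

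\bibitem{EKN} K.~Efremenko, A.~Kontorovich, and M.~Noivirt. Fast and Bayes-consistent nearest neighbors. arXiv:1910.05270, 2019.

\bibitem{GW} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 42:1115--1145, 1995.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{IM} P.~Indyk and R.~Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In \emph{Proc. 30th ACM Symposium on Theory of Computing}, pages 604--613, 1998.

\bibitem{JLBB} L.~Jacques, J.~Laska, P.~Boufounos, and R.~Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. \emph{IEEE Trans. Inform. Theory}, 59(4):2082--2102, 2013.

\bibitem{LW} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

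\bibitem{Long95} P.~M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. \emph{IEEE Trans. Neural Networks}, 6(6):1556--1559, 1995.

\bibitem{Long03} P.~M. Long. An upper bound on the sample complexity of PAC-learning halfspaces with respect to the uniform distribution. \emph{Inform. Process. Lett.}, 87(5):229--234, 2003.

\bibitem{MNh} D.~Molitor and D.~Needell. Hierarchical classification using binary data. arXiv:1807.08825, 2018.

\bibitem{MNi} D.~Molitor and D.~Needell. An iterative method for classification of binary data. arXiv:1809.03041, 2018.

\bibitem{MNNSS} D.~Molitor, D.~Needell, A.~Nelson, R.~Saab, and P.~Salanevich. Classification scheme for binary data with extensions. In \emph{Compressed Sensing and Its Applications}. Birkh\"auser, 2019.

\bibitem{NSW} D.~Needell, R.~Saab, and T.~Woolf. Simple classification using binary data. \emph{J. Mach. Learn. Res.}, 19(61):1--30, 2018. Our references to numbered items follow arXiv:1707.01945.

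\bibitem{PNGJP} I.~Papageorgiou, S.~Nomula, A.~Ganesh, S.~Jaggi, and P.~Parag. Fundamental limits of distributed multiclass classification from simple binary decisions. arXiv:2607.19334, 2026.

\bibitem{Sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62:626--633, 1967.

\bibitem{WS} Y.~Wang and C.~D. Scott. Consistent interpolating ensembles via the manifold-Hilbert kernel. arXiv:2205.09342, 2022.

\end{thebibliography}

\end{document}
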